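# Sharp Outer Iteration Counts for Robust Linear Regression Problems of Fixed Size

Claude

*Autonomous unpublished manuscript*

This paper asks how many outer iterations Newton's method needs for robust linear regression when its linear systems are solved accurately. We fix the size of the problem, with $n\ge2$ unknowns and $m\ge n+3$ observations, and take an even convex loss whose continuous second derivative decreases like $|z|^{-\gamma}$, $\gamma>1$. Let $R$ be the largest least squares residual. In exact arithmetic and with an exact line-search, the worst-case count is $R^\omega$ up to logarithmic factors, where $\omega=(2-\gamma)(\gamma-1)/\gamma$ for $\gamma\le2$ and $\omega=1-2/\gamma$ for $\gamma\ge2$. The exponent vanishes only at $\gamma=2$, the tail of the Fair function. For backtracking the same result holds when $\gamma\le2$. For both line-searches, every $\gamma>1$ and the Logistic function, we also find the sharp exponent in terms of the smallest eigenvalue of the Newton matrix preconditioned by $A^TA$.

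## 1. Introduction

Let the observations $y\in\mathbb R^m$ follow the model $y=Ax+\varepsilon$, where $A\in\mathbb R^{m\times n}$ has rank $n$. With residuals $r(x)=y-Ax$, a robust estimate of $x$ minimizes

$$f(x)=\sum_{j=1}^m\rho(r_j(x)).\tag{1}$$

The scale is taken as known and is absorbed in the data. Each step of Newton's method requires a linear system with matrix $A^TGA$, where $G$ is diagonal and $G_{jj}=\rho''(r_j(x))$.

O'Leary (1990) solved these systems by conjugate gradients. Baryamureeba and Steihaug (2006) preconditioned them with $A^TA$ and its low-rank corrections. For the Fair and Logistic functions they bounded the preconditioned spectrum in terms of the largest residuals. In their experiments the corrections had little effect on the number of outer iterations, whereas the choice of $\rho$ mattered, and the Fair function did best.

A better preconditioner can at most deliver the exact Newton direction at once. We determine what then remains of the cost in the worst case. Suppose that $\rho''$ decreases like $|z|^{-\gamma}$, in the sense of Section 2.1. Put

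$$\theta=\begin{cases}(2-\gamma)(\gamma-1)/\gamma^2,&1<\gamma\le2,\\ 1/2-1/\gamma,&2\le\gamma\le\infty,\end{cases}\qquad \omega=\min(\gamma,2)\,\theta,\tag{2}$$

where $\gamma=\infty$ denotes the Logistic function. For fixed $n\ge2$ and $m\ge n+3$, real data and exact arithmetic, we prove the following.

1. Count the iterations at which all eigenvalues of $(A^TA)^{-1}A^TGA$ are at least $1/X$. Their worst-case number is $X^\theta$, up to factors logarithmic in $X$, $R$ and the accuracy. This holds for backtracking, for exact line-search, and for the class of Wolfe line-searches.
2. For finite $\gamma$, the worst-case number of all iterations is $R^\omega$ up to logarithmic factors. This holds for exact and Wolfe line-searches, and for backtracking if $\gamma\le2$.
3. For the Fair function, $O\big(mn\binom mn\log(mR)\big)$ iterations reach a fixed accuracy, whatever the entries of $A$.

A heavier tail than that of the Fair function improves the spectral bound from order $R^2$ to order $R^\gamma$. Yet for $1<\gamma<2$ it turns a logarithmic outer iteration count into a power of $R$. A lighter power tail does the same.

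The Fair function is self-concordant. The classical analysis (Nesterov and Nemirovskii, 1994; Boyd and Vandenberghe, 2004) therefore gives $O(mR)$ iterations, and path-following variants reduce this to about its square root (Dvurechensky and Nesterov, 2024). Result 3 improves on these bounds when $R$ is large relative to the problem size. Losses with other tails are treated by generalized self-concordance (Bach, 2010; Sun and Tran-Dinh, 2019) and by Hessian stability (Karimireddy et al., 2018). Our estimates for a single step are of that kind.

On the negative side, Karimireddy et al. (2018) give a two-variable example in which a line-search is inferior to a trust region. Jarre and Toint (2016) construct strictly convex functions on which Newton's method with line-search fails. Our examples use the zigzag that Asl and Overton (2020) analysed for the gradient method on $a|u|+v$. We know of no earlier matching bounds for (1).

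Section 2 specifies the functions and the method. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 concludes.

We write $A_{j\cdot}$ for row $j$ of $A$, $f^*$ for the minimum of $f$, $H(x)=A^TGA$ for the Hessian, and $\|h\|_x^2=h^TH(x)h$. We put $s_j=1+|r_j|$. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $\rho$, $m$, $n$ and the line-search parameters. The notation $a\asymp b$ means $a\lesssim b\lesssim a$.

## 2. Problem Formulation

### 2.1 Weighting Functions

Let $\rho$ be even and twice continuously differentiable, with $\rho(0)=0$. Write $\psi=\rho'$ and $w=\rho''$. We assume that $w$ is positive and nonincreasing on $[0,\infty)$. We say that $\rho$ has *index* $\gamma\in(1,\infty)$ if $z^\gamma w(z)\to b\in(0,\infty)$ as $z\to\infty$. By rescaling we arrange that $w(0)=1$ and $\psi(\infty)=1$. Then, for $z\ge0$,

$$w(z)\asymp(1+z)^{-\gamma},\qquad 1-\psi(z)\asymp(1+z)^{1-\gamma}.\tag{3}$$

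Index $\infty$ refers to the Logistic function alone, with $1/\gamma=0$. It satisfies $|(\log w)'|\le2$. In all cases $\rho(z)\le|z|$, and $\rho(z)/|z|\to1$ as $|z|\to\infty$.

**Table 1:** Some functions and their exponents.

| Function | $\rho(z)$, $z\ge0$ | $w(z)$ | $\gamma$ | $\theta$ | $\omega$ |
|---|---|---|---|---|---|
| A heavier tail | $1+z-\sqrt{1+2z}$ | $(1+2z)^{-3/2}$ | 3/2 | 1/9 | 1/6 |
| Fair | $z-\log(1+z)$ | $(1+z)^{-2}$ | 2 | 0 | 0 |
| Pseudo-Huber | $\sqrt{1+z^2}-1$ | $(1+z^2)^{-3/2}$ | 3 | 1/6 | 1/3 |
| Logistic | $\log\cosh z$ | $\cosh^{-2}z$ | $\infty$ | 1/2 | not used |

### 2.2 Newton's Method Approach

Fix $0<c<1/2$ and $c<c'<1$.

**Algorithm 2.1** *Inexact Newton method with line-search.* Start at the least squares solution $x^{(0)}$. At the iterate $x$, find $d$ such that

$$\nu^2:=\|d\|_x^2=-\nabla f(x)^Td\ \ge\ \tfrac14\,\nabla f(x)^TH(x)^{-1}\nabla f(x).\tag{4}$$

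Move to $x'=x+\alpha d$, where $\alpha$ is given by one of the following rules.

- **(B)** Backtracking: $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ that satisfies the Armijo condition $f(x+\alpha d)\le f(x)-c\alpha\nu^2$.
- **(W)** Wolfe: $\alpha>0$ is any step that satisfies the Armijo condition and $\nabla f(x+\alpha d)^Td\ge-c'\nu^2$.
- **(E)** Exact: $\alpha$ minimizes $f(x+\alpha d)$.

The Newton direction satisfies (4). Conjugate gradient iterates started from zero satisfy the equality in (4) for any positive definite preconditioner. They satisfy the inequality once the squared energy error has fallen by a quarter. By (4),

$$|\nabla f(x)^Th|\le2\nu\|h\|_x\quad\text{for all }h.\tag{5}$$

We write $\delta=f(x)-f(x')$ for the decrease in one step. Convexity gives $\delta\le\alpha\nu^2$.

Let $R=\max(2,\|r(x^{(0)})\|_\infty)$. At all iterates and at the minimizer $x^*$ we have $0\le f\le mR$, and hence $\|r\|_\infty\lesssim R$. Define

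$$\chi(x)=1/\lambda_{\min}\big((A^TA)^{-1}H(x)\big).$$

The spectral bounds of Baryamureeba and Steihaug (2006) place the eigenvalues between the smallest weight and one. Thus $\chi(x)\le1/w(\|r(x)\|_\infty)$, and for finite index $\chi\lesssim R^\gamma$ at all iterates.

Fix a tolerance $0<\zeta\le1$. An iterate is *unfinished* if $f(x)>f^*+\zeta$. Let $N$ be the number of unfinished iterates, and let $N(X)$ be the number of those with $\chi(x)\le X$. Convexity and (5) give $f(x)-f^*\le2\nu\|A(x-x^*)\|_2$. Therefore

$$\nu\gtrsim\zeta/R\quad\text{at every unfinished iterate.}\tag{6}$$

## 3. Upper Bounds

The results of this section hold for any starting point. For a given step put $e=-Ad$, $c_0=(1-c')/4$, and

$$\Phi(t)=f(x+td)-f(x)+t\nu^2=\sum_j\big[\rho(r_j+te_j)-\rho(r_j)-\psi(r_j)te_j\big].\tag{7}$$

Each term is convex and nonnegative, and vanishes at $t=0$.

**Lemma 3.1** *If $\Phi(t)\le c_0t\nu^2$ for some $0<t\le1$, then each of the three rules gives $\delta\ge ct\nu^2/2$.*

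**Proof:** By convexity the Armijo condition holds on all of $(0,t]$. This settles (E), and it shows that $\alpha\ge t/2$ under (B). Under (W) we have $\Phi'(\alpha)\ge4c_0\nu^2$, whereas $\Phi'(t/2)\le2\Phi(t)/t\le2c_0\nu^2$. So again $\alpha\ge t/2$. ∎

We compare an iterate with later iterates that have nearly the same weights. Given $X\ge2$, let $p=\lceil\log_2(2X)\rceil$ and choose $z_i>0$ with $w(z_i)=2^{-i}$ for $1\le i\le p$. The points $\pm z_i$ partition the line into $2p+1$ intervals, with endpoints assigned arbitrarily. On a bounded interval $w$ varies by a factor of at most 2. On an unbounded one $w\le1/(2X)$.

A *box* is a nonempty set of points $x$ obtained by prescribing an interval for each residual. Boxes are convex. Each is a union of faces of an arrangement of at most $2pm$ hyperplanes in $\mathbb R^n$. So the number of boxes is

$$M\lesssim(\log X)^n.\tag{8}$$

Put $\Delta=X^{1/\gamma-1/2}$ if $\gamma<2$, and $\Delta=1$ otherwise.

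**Lemma 3.2** *Let $x$ be an iterate with $\chi(x)\le X$, and let $\tilde x$ lie in the same box. Then $f(x)-f(\tilde x)\lesssim\min(\nu^2,\Delta\nu)$.*

**Proof:** Let $h=\tilde x-x$, and let $Q$ be the set of rows whose intervals are bounded. The other rows contribute at most $\|Ah\|_2^2/(2X)\le\|h\|_x^2/2$ to $\|h\|_x^2$. Hence

$$\|h\|_x^2\le2\sum_{j\in Q}w(r_j)(A_{j\cdot}h)^2.\tag{9}$$

It follows that $h^THh\ge\|h\|_x^2/4$ on the segment from $x$ to $\tilde x$. By (5),

$$f(x)-f(\tilde x)\le2\nu\|h\|_x-\|h\|_x^2/8\le8\nu^2.$$

It remains to show that $\|h\|_x\lesssim\Delta$. If the outer endpoint of the interval of row $j\in Q$ is $\pm z_i$, its term in (9) is at most $8z_i^2w(z_i)$. This is bounded when $\gamma\ge2$. When $\gamma<2$ we have $z_i\lesssim X^{1/\gamma}$, so the term is $\lesssim X^{2/\gamma-1}=\Delta^2$. ∎

**Lemma 3.3** *Let $x_1,\dots,x_K$ be a subsequence of the iterates, and put $D_l=f(x_l)-f(x_K)$. Let $0<\eta\le1$ and $\delta_0>0$. If*
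$$D_{l-1}-D_{l+1}\ge\max(\eta D_l,\delta_0)\quad\text{for }1<l<K,$$
*then $K\lesssim\eta^{-1}\log(2+R/\delta_0)$.*

**Proof:** For $K\ge3$ we have $D_{K-2}\ge\delta_0$, $D_{l-1}\ge(1+\eta)D_{l+1}$ and $D_1\le mR$. ∎

### 3.1 A Bound Based on the Preconditioned Matrix

**Theorem 3.4** *Let $\rho$ have index $1<\gamma\le\infty$, and let $X\ge2$. Under (B), (W) or (E),*
$$N(X)\lesssim X^\theta(\log X)^n\log(XR/\zeta).$$

**Proof:** We show that every iterate with $\chi(x)\le X$ satisfies

$$\delta\gtrsim X^{-\theta}\min(\nu^2,\Delta\nu).\tag{10}$$

Below, $c_1>0$ is a sufficiently small constant.

First let $\gamma<2$. Put $q_j=w(r_j)t^2e_j^2$, so that $\sum_jq_j=t^2\nu^2$. If $|te_j|\le s_j/2$, then term $j$ of (7) is $\lesssim q_j$ by (3). Otherwise $q_j\gtrsim|te_j|^{2-\gamma}$, and the term is at most $2|te_j|\lesssim q_j^{1/(2-\gamma)}$. Since $1/(2-\gamma)>1$, summation gives

$$\Phi(t)\lesssim(t\nu)^2+(t\nu)^{2/(2-\gamma)}.$$

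Take $t=c_1\min(1,\nu^{2/\gamma-2})$. Both terms on the right are then at most $c_1t\nu^2$, and Lemma 3.1 gives $\delta\gtrsim\min(\nu^2,\nu^{2/\gamma})$. A weighted geometric mean gives

$$\min(\nu^2,\Delta\nu)\le(\nu^2)^{2/\gamma-1}(\Delta\nu)^{2-2/\gamma}=X^\theta\nu^{2/\gamma},$$

and (10) follows.

Next let $\gamma\ge2$. Put $\bar w_j=\max(w(r_j),1/X)$. Since $\chi(x)\le X$, we have $\sum_j\bar w_je_j^2\le2\nu^2$. Take $t=c_1\min(1,X^{-\theta}/\nu)$. As $X^{-\theta}\le\bar w_j^{\,\theta}$,

$$|te_j|\le\sqrt2\,c_1\bar w_j^{\,\theta-1/2}\le\sqrt2\,c_1w(r_j)^{-1/\gamma}.$$

This is at most $s_j/2$ for finite index, and at most 1 for the Logistic function. So the weights change by bounded factors between $x$ and $x+td$, and $\Phi(t)\lesssim t^2\nu^2\le c_1t\nu^2$. Lemma 3.1 gives (10).

Now take the iterates counted by $N(X)$ that lie in one box. By Lemma 3.2, (6) and (10), they satisfy Lemma 3.3 with $\eta\asymp X^{-\theta}$ and $\delta_0\asymp X^{-\theta}(\zeta/R)^2$. Summing over the boxes and using (8) completes the proof. ∎

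For finite index we may take $X\asymp R^\gamma$, and obtain

$$N\lesssim R^{\gamma\theta}(\log R)^n\log(R/\zeta).\tag{11}$$

For $\gamma\le2$ this exponent is $\omega$. For $\gamma>2$ it is $\gamma/2-1$, which exceeds $\omega$.

### 3.2 Light Tails with Exact and Wolfe Line-Searches

Let $2<\gamma<\infty$. Choose $X\asymp R^\gamma$ so that all weights at all iterates are at least $1/X$. All their residuals then lie in bounded intervals. By (3) there is a constant $C_0\ge1$ such that, for two iterates in one box, each $s_j$ differs by a factor of at most $C_0$.

We show that a step with little decrease must push some residual close to zero. Before the method can return to the same box, another step must move that residual out again, and this yields a larger decrease. Primes on $r_j$ and $s_j$ denote values after the step.

**Lemma 3.5** *Let $2<\gamma<\infty$. Under (W) or (E), every step has one of the following properties.*

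*(a) $\delta\gtrsim\min(\nu^2,\nu^{2/\gamma})$.*

*(b) $\delta\gtrsim\alpha\nu^2$, and some row $j$ satisfies*
$$s_j'\le\frac{s_j}{2C_0}\qquad\text{and}\qquad s_j'\lesssim\max\big(\delta,(R/\delta)^{1/(\gamma-1)}\big).$$

**Proof:** Both rules give $\Phi'(\alpha)\ge4c_0\nu^2$. Choose $t_0<\alpha$ with $\Phi'(t_0)=2c_0\nu^2$. Under (W) we have $\delta\ge ct_0\nu^2$, and under (E) we have $\delta\ge(1-2c_0)t_0\nu^2$. So $\delta\gtrsim t_0\nu^2$.

The derivative $\Phi'(t)$ is the sum of the nonnegative, nondecreasing terms
$$T_j(t)=(\psi(r_j+te_j)-\psi(r_j))e_j.$$
Fix $j$ with $T_j(t_0)\ge2c_0\nu^2/m$.

Suppose that $1+|r_j+te_j|\ge s_j/(4C_0)$ throughout $[0,t_0]$. Then $T_j(t_0)\lesssim t_0w(r_j)e_j^2\le t_0\nu^2$. Hence $t_0\gtrsim1$, and (a) holds.

Otherwise $s_j>4C_0$ and the residual moves towards zero. By symmetry assume $r_j>3$ and $e_j<0$. We have $t_0|e_j|\ge s_j/2$ and $\nu\ge w(r_j)^{1/2}|e_j|$, so

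$$\delta\gtrsim\nu s_j^{1-\gamma/2}.\tag{12}$$

We also claim that

$$r_j'<0\quad\text{implies}\quad\delta\gtrsim\min(s_j,|r_j'|).\tag{13}$$

Under (E), $\nu^2=\Phi'(\alpha)\ge T_j(\alpha)\ge\psi(3)|e_j|$, so $\delta\gtrsim t_0|e_j|\gtrsim s_j$. Under (W), term $j$ of $\Phi(\alpha)$ equals
$$\rho(r_j')+\psi(r_j)|r_j'|+\big(r_j\psi(r_j)-\rho(r_j)\big)\ge\psi(3)|r_j'|,$$
and $\delta\ge c\alpha\nu^2\ge c\,\Phi(\alpha)$. This proves (13).

If $s_j'>s_j/(2C_0)$, the residual has passed through zero and $|r_j'|>s_j/(4C_0)$. Then (12) and (13) give $\delta\gtrsim\max(s_j,\nu s_j^{1-\gamma/2})\ge\nu^{2/\gamma}$, so (a) holds.

If $s_j'\le s_j/(2C_0)$, then $\alpha|e_j|\le2s_j\le4t_0|e_j|$, so $\delta\gtrsim\alpha\nu^2$. When $r_j'<0$, (13) gives $s_j'\lesssim1+\delta$. This suffices for (b), because $\delta\le mR$. When $r_j'\ge0$, (3) gives

$$\delta\le\alpha\nu^2\lesssim\alpha T_j(\alpha)\le\alpha|e_j|(1-\psi(r_j'))\lesssim R\,(s_j')^{1-\gamma},$$

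and (b) holds again. ∎

**Theorem 3.6** *Let $\rho$ have index $2<\gamma<\infty$. Under (W) or (E),*
$$N\lesssim R^{1-2/\gamma}(\log R)^{4n}\log(R/\zeta).$$

**Proof:** Recall that $\omega=1-2/\gamma$. Any group of $M$ consecutive steps visits two iterates $x^{(k_1)}$ and $x^{(k_2)}$, $k_1<k_2$, in the same box. Let $\bar\delta$ be the largest decrease among the steps between them. We claim that for some $k_1\le i<k_2$,

$$\bar\delta\gtrsim M^{-2}R^{-\omega}\min(\nu_i^2,\nu_i,R).\tag{14}$$

Note that $\min(\nu,R)\le\nu^{2/\gamma}R^\omega$. Thus (14) holds if one of these steps has property (a).

Assume instead that they all have property (b). Let step $l$ attain $\bar\delta$, let $j$ be its row in (b), and put $S=s_j^{(l+1)}$. Follow the truncated values $\min(s_j^{(k)},2C_0S)$ in the cyclic order
$$k=l+1,\dots,k_2,\ k_1,\dots,l.$$
They begin at $S$ and end at $2C_0S$. The jump from $k_2$ to $k_1$ multiplies them by at most $C_0$. Hence some actual step $i$ multiplies them by at least $2^{1/M}$.

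At that step $s_j^{(i)}<2C_0S$, and residual $j$ changes by an amount $\gtrsim s_j^{(i)}/M$. By (3), $\alpha_i\nu_i\gtrsim(s_j^{(i)})^{1-\gamma/2}/M$. Property (b) of step $i$ now gives

$$\bar\delta\gtrsim\alpha_i\nu_i^2\gtrsim(\nu_i/M)\,S^{1-\gamma/2}.$$

Property (b) of step $l$ leaves two cases.

- If $S\lesssim\bar\delta$, we get $\bar\delta\gtrsim(\nu_i/M)^{2/\gamma}$.
- If $S\lesssim(R/\bar\delta)^{1/(\gamma-1)}$, we get $\bar\delta\gtrsim(\nu_i/M)^{2-2/\gamma}R^{-\omega}$.

Since $\nu^{2-2/\gamma}\ge\min(\nu^2,\nu)$, both cases imply (14).

Divide the first $N$ steps into $\lfloor N/M\rfloor$ groups of $M$, and mark in each group an iterate $x^{(i)}$ that satisfies (14). Let $x_1,\dots,x_K$ be the marked iterates in one box. The whole group of $x_l$ lies between $x_{l-1}$ and $x_{l+1}$. Also $D_l\lesssim\min(\nu^2,\nu,R)$, with $\nu$ taken at $x_l$, by Lemma 3.2 and $f\le mR$. So Lemma 3.3 applies with $\eta\asymp M^{-2}R^{-\omega}$ and $\delta_0\asymp\eta(\zeta/R)^2$. There are $M$ boxes and $M$ steps in each group, whence $N\lesssim M^4R^\omega\log(R/\zeta)$. Now use (8). ∎

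### 3.3 Fair Function

For the Fair function, (11) is already polylogarithmic. We reduce it to a single logarithm and make the dependence on the size explicit. Comparison with finitely many critical values is familiar from the analysis of affine scaling (Tseng and Luo, 1992). Here the constants do not depend on $A$.

**Theorem 3.7** *For the Fair function, under (B), (W) or (E),*
$$N\le C\left(mn\binom mn\log(mR)+\log\frac1\zeta\right),$$
*where $C$ depends only on $c$ and $c'$.*

**Proof:** All constants $C$ in this proof depend only on $c$ and $c'$. Since $w(r_j)=s_j^{-2}$, we have $|A_{j\cdot}h|\le s_j\|h\|_x$. Thus $\Phi(t)\le2t^2\nu^2$ when $t\nu\le1/2$, and Lemma 3.1 gives $\delta\ge\min(\nu^2,\nu)/C$. In the same way,

$$f(x+h)\ge f(x)-2\nu\|h\|_x+\|h\|_x^2/8\quad\text{for }\|h\|_x\le1.$$

If $\nu<1/16$, the minimizer therefore lies in this ball, and $f(x)-f^*\le8\nu^2<1$. The step then reduces the gap by a fixed fraction. There are at most $C\log(2/\zeta)$ unfinished iterates of this kind.

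Consider an iterate with $\nu\ge1/16$, so that $\delta\ge\nu/C$. Choose signs $\sigma_j=\pm1$ with $\sigma_jr_j(x)=|r_j(x)|$. The polyhedron $\{\tilde x:\sigma_jr_j(\tilde x)\ge0\text{ for all }j\}$ contains $x$. It contains no line, because $A$ has rank $n$. So $x$ is a convex combination of at most $n+1$ vertices plus a recession direction.

Assign to $x$ a vertex $v$ whose coefficient is at least $1/(n+1)$. Then $0\le\sigma_jr_j(v)\le(n+1)|r_j(x)|$ for all $j$. Hence $|r_j(v)-r_j(x)|\le ns_j$ and $\|v-x\|_x\le n\sqrt m$. Since $|\sigma_j-\psi(r_j(x))|=1/s_j$, inequality (5) gives

$$\big|\,\|r(x)\|_1-\|r(v)\|_1\big|=\Big|\sum_j\sigma_j\big(r_j(x)-r_j(v)\big)\Big|\le2n\sqrt m\,\nu+mn.$$

From $\rho(z)\ge|z|/2-1$ we get $\|r(x)\|_1\le3mR$. Therefore $0\le\|r(x)\|_1-f(x)\le m\log(4mR)$. With $L=mn+m\log(4mR)$, we conclude that

$$F(x):=\big|f(x)-\|r(v)\|_1\big|\le2n\sqrt m\,\nu+L,\qquad F(x)\le6mnR.$$

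Fix $v$ and count the iterates assigned to it. Each lowers $f$ by at least $1/C$, so at most $CL$ of them have $F\le2L$. The others satisfy $\delta\ge F/(Cn\sqrt m)$. Along them, $F$ decreases geometrically while $f>\|r(v)\|_1$, and increases geometrically afterwards. Their number is at most $Cn\sqrt m\log(mR)$.

Every vertex fits $n$ linearly independent observations exactly. So there are at most $\binom mn$ choices of $v$. ∎

## 4. Lower Bounds

The examples are separable, with $f(u,v)=g(u)+\phi(v)$. The variable $u$ jumps across the origin at each step and keeps the step lengths short. Meanwhile $v$ has a long way to travel.

In this section, constants in $O(\cdot)$ depend only on $\rho$ and $c$. Constants in $\asymp$ and $\gtrsim$ may also depend on small parameters $\xi$ and $\tau$, which will be fixed in terms of $\rho$ and $c$.

### 4.1 The Slow Variable

**Lemma 4.1** *Let $\gamma\ne2$ and let $\tau>0$ be small. For every sufficiently large $\Lambda$ there are three observations in one unknown $v$, with least squares solution $v=0$ and objective $\phi$, and numbers $\mu,\ell>0$, such that*

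$$\phi'(v)=-(1+O(\tau))\mu,\qquad\phi''(v)=(1+O(\tau))\mu^2/\Lambda\qquad(0\le v\le\ell).\tag{15}$$

*The squares of the three coefficients sum to between 1 and 6. The following orders of magnitude hold.*

| | $\mu\ell$ | $1/\phi''$ on $[0,\ell]$ | largest residual at $v=0$ |
|---|---|---|---|
| $\gamma>2$ | $\Lambda^{1/2}$ | $\Lambda$ | $\Lambda^{1/2}$ |
| $\gamma<2$ | $\Lambda$ | $\Lambda^{\gamma/(2-\gamma)}$ | $\Lambda^{1/(2-\gamma)}$ |

**Proof:** For $\gamma>2$, put $V=\Lambda^{1/2}$ and
$$\phi(v)=\rho(v/V)+\rho(V-v)+\rho(V/\tau+\tau v).$$
The normal equation at $v=0$ reads $-V+V=0$. Choose $0<\tau_1\le\tau$ with $w(\tau_1)\ge1-\tau$, and put $\ell=\tau_1V$ and $\mu=1$. Then (15) follows from $\psi(V/2)\to1$ and $V^2w(V/2)\to0$.

For $\gamma<2$, put
$$\phi(v)=\rho(V+v)+\rho(3V+v)+\rho(2V-2v).$$
The normal equation at $v=0$ reads $V+3V-4V=0$. We have $1-\psi(z)\sim bz^{1-\gamma}/(\gamma-1)$. Hence, as $V\to\infty$ and uniformly for $0\le t\le1/2$,

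$$-V^{\gamma-1}\phi'(tV)\to a_1(t)=\tfrac b{\gamma-1}\big[(1+t)^{1-\gamma}+(3+t)^{1-\gamma}-2(2-2t)^{1-\gamma}\big],$$
$$V^\gamma\phi''(tV)\to a_2(t)=b\big[(1+t)^{-\gamma}+(3+t)^{-\gamma}+4(2-2t)^{-\gamma}\big].$$

Both limits are smooth, and $a_1(0)>0$ by strict convexity of $z^{1-\gamma}$. Determine $V$ from $\Lambda=a_1(0)^2V^{2-\gamma}/a_2(0)$. Put $\mu=a_1(0)V^{1-\gamma}$ and $\ell=\tau V$. This gives (15), and in both cases the table follows. ∎

### 4.2 The Oscillating Variable

**Theorem 4.2** *Let $\rho$ have index $\gamma\ne2$, and fix rule (B) or (E). There are problems with $m=5$ and $n=2$, and arbitrarily large numbers $X$ with $R\asymp X^{1/\min(\gamma,2)}$, on which Algorithm 2.1 with exact Newton directions has*
$$N\ge N(X)\gtrsim X^\theta\asymp R^\omega\qquad(\gamma<\infty),$$
*or $N(X)\gtrsim X^{1/2}/\log X$ for the Logistic function. This holds for every tolerance $\zeta\le1$. The same bounds hold under (W) for a suitable choice of admissible steps.*

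**Proof:** Under (E) put $q=1$. Under (B) choose $q\in(0,1)$ with

$$0<q-c(1+q)<1/2,\tag{16}$$

which is possible because $c<1/2$. We choose $\xi$ small, then $\tau$ small compared with $\xi$, and finally an integer $i$ large. Terms that vanish as $i\to\infty$ are absorbed in $O(\tau)$.

*The data.* The function $P(z)=\psi(z)/w(z)$ is continuous and increasing for $z>0$. It is asymptotic to $z^\gamma/b$, or to $e^{2z}/4$ for the Logistic function. Choose $U$ with $P_0:=P(U)=2^{i+1}U$. Then $U\to\infty$ with $i$. Define $U_\pm$ by $P(U_\pm)=(1\pm\xi)P_0$, and let $J=[U_-,U_+]$. Then

$$U_\pm/U\to(1\pm\xi)^{1/\gamma}.\tag{17}$$

Take $\phi$ from Lemma 4.1 with $\Lambda=qP_0$. We have $U\asymp\Lambda^{1/\gamma}$, or $U\asymp\log\Lambda$ for the Logistic function. In every case $U/(\mu\ell)\to0$. For a parameter $u_0\in J$, let

$$g(u)=\rho(u)+\rho\big(u_0(1+\tau^2)/\tau-\tau u\big).$$

The least squares solution of the five observations is $(u_0,0)$.

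*One step.* Let $p=|u|\in J$ and $0\le v\le\ell/2$. The second residual in $g$ exceeds $|u|$. Hence $g''(u)=(1+O(\tau))w(u)$ and $g'(u)=(1+O(\tau))\operatorname{sign}u$. The Newton direction is

$$d_u=-(1+O(\tau))P(p)\operatorname{sign}u,\qquad d_v=(1+O(\tau))\Lambda/\mu.$$

A step length of at most $8U/P_0$ increases $v$ by at most $16U/\mu\le\ell/2$. So (15) is valid along such a step.

Put $p'=\alpha|d_u|-p$, which is the new position measured on the other side of the origin. We establish three facts.

1. If $p'\in J$, then $0\le v'-v\le16U/\mu$.
2. The next iterate depends continuously on $(u_0,u,v)$.
3. One of the endpoints $p=U_\pm$ always gives $p'>U_+$, and the other always gives $p'<U_-$.

The first holds because $p'\in J$ implies $\alpha=(p+p')/|d_u|\le8U/P_0$. By the same estimate, at any step length $t$ with $t|d_u|-p\in J$, the derivative of $f$ along $d$ equals

$$(1+O(\tau))P(p)-(1+O(\tau))qP_0.\tag{18}$$

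Under (E), continuity follows from strict convexity along the line. Expression (18) is negative for $p=U_-$, so the minimum lies beyond $J$ and $p'>U_+$. It is positive for $p=U_+$, so then $p'<U_-$.

Under (B), put $\bar\alpha=2^{-i}=2U/P_0$ and consider the step lengths $t\bar\alpha$ for $t=1,2$. Such a step changes $g$ by $(2t-2+O(\xi))U$ and $\phi$ by $-(2tq+O(\xi))U$. Also $t\bar\alpha\nu^2=(2t(1+q)+O(\xi))U$. Hence

$$f(x+t\bar\alpha d)-f(x)+ct\bar\alpha\nu^2=\big(2t-2-2t[q-c(1+q)]+O(\xi)\big)U.$$

By (16), $\bar\alpha$ is accepted and $2\bar\alpha$ is rejected. By convexity all longer steps are rejected too. So $\alpha=\bar\alpha$ throughout the region, which gives continuity. At the endpoints, (17) gives

$$p'-U_\pm=2U\big[(1\pm\xi)-(1\pm\xi)^{1/\gamma}+O(\tau)\big].$$

As $\gamma>1$, this is positive at $U_+$ and negative at $U_-$. Moreover, when $p'\in J$, the derivative (18) is positive because $q<1$. Such steps are therefore admissible under (W) as well.

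*Many steps.* Let $K=\lfloor\mu\ell/(32U)\rfloor$, and regard $p_k=(-1)^ku^{(k)}$ as a function of $u_0$. We construct closed intervals $J=I_0\supseteq I_1\supseteq\dots\supseteq I_K$ such that $x^{(k)}$ is continuous on $I_k$ and $p_k(I_k)=J$.

Suppose $I_k$ is given. Fact 1 shows that $0\le v^{(k)}\le16kU/\mu\le\ell/2$ on it. By facts 2 and 3, $x^{(k+1)}$ is continuous on $I_k$, and $p_{k+1}$ takes values on both sides of $J$. So $p_{k+1}$ maps some closed subinterval $I_{k+1}$ onto $J$.

Choose $u_0\in I_K$. For $k\le K$,
$$f(x^{(k)})-f^*\ge\phi(\ell/2)-\phi(\ell)\ge\mu\ell/4>1,$$
so these iterates are unfinished. The matrices $A^TA$ and $H$ are diagonal, and $\chi(x^{(k)})\asymp\max(P_0,1/\phi'')$. Let $X$ be the largest of these values of $\chi$. Lemma 4.1 now gives the following.

- For $2<\gamma<\infty$: $X\asymp\Lambda$, $R\asymp\Lambda^{1/2}$ and $K\asymp\Lambda^{1/2-1/\gamma}$.
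- For the Logistic function: the same $X$ and $R$, and $K\asymp\Lambda^{1/2}/\log\Lambda$.
- For $\gamma<2$: $X\asymp\Lambda^{\gamma/(2-\gamma)}$, $R\asymp\Lambda^{1/(2-\gamma)}$ and $K\asymp\Lambda^{1-1/\gamma}$.

These are the stated bounds. ∎

We add three observations on Theorem 4.2.

(i) It extends to all $n\ge2$ and $m\ge n+3$. Give each extra unknown one observation of its own with value zero, and fill up with zero rows. Together with Theorems 3.4 and 3.6 and (11), this proves results 1 and 2 of the introduction.

(ii) For $\gamma>2$, both eigenvalues of $(A^TA)^{-1}H$ in the two-variable example have order $1/\Lambda$ during the slow steps. The spectral condition number is then bounded, so the constant preconditioner is already within a constant factor of perfect.

(iii) The proof selects $u_0$ from what may be a very short interval. For backtracking and finite $\gamma$, two more observations remove the need for this selection. Choose the constant $a$ from $2a^{2-\gamma}\tau^\gamma=2\gamma-1$, and add
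$$\rho(a(U/\tau+u))+\rho(a(U/\tau-u))$$
to $g$. Replace $1+\tau^2$ by $1+\tau^2+2a^2$, so that the starting point is unchanged. For $|u|\le4U$, the new terms add $o(1)$ to $g'$ and $(2\gamma-1+O(\tau))w(U)$ to $g''$.

Now put $P_0=P(U)/(2\gamma)$, choose $U$ with $P_0=2^{i+1}U$, and let $J=[(1-\xi)U,(1+\xi)U]$. At $p=(1+t)U\in J$ we get
$$|d_u|=(1+t/2+O(\xi^2+\tau))P_0.$$
The step length is $2U/P_0$ as before, so $p'=(1+O(\xi^2+\tau))U\in J$. The lower bound therefore holds, with $m=7$, for every $u_0\in J$.

## 5. Conclusion

For problems of fixed size, the tail of $\rho''$ determines the worst-case exponent of Newton's method with exact or Wolfe line-searches. Among power tails of index $\gamma>1$, only that of the Fair function gives a count polylogarithmic in the size of the outliers, and this is true for backtracking as well. The lower bounds use exact Newton directions, so solving the linear systems more accurately cannot remove them. The results agree with the good behaviour of the Fair function reported by Baryamureeba and Steihaug (2006), although they concern the worst case rather than typical data.

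Some questions remain open. For plain backtracking with $2<\gamma<\infty$, the exponent is sharp in terms of $X$, but in terms of $R$ we have only placed it between $1-2/\gamma$ and $\gamma/2-1$. We have not determined the best dependence on $m$ and $n$. The Huber and Talwar functions, whose second derivatives vanish for large residuals, are not covered.
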